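# How much follow-up does the monotone single-index mixture cure model need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture cure models are usually fitted under the assumption that the study lasts until every susceptible subject could have failed. We remove this assumption for the model with a monotone single-index incidence and a Cox latency. We find the optimal rates of estimation in terms of the sample size $n$ and the proportion $q$ of susceptible subjects who fail before the study ends. We assume bounded continuous covariates, bounded coefficients, a positive probability of being followed to the end of the study, and $q$ bounded away from one. The link need not be smooth, but it is bounded away from zero and one, and its logarithm is bounded away from the affine functions.

Under these conditions the index can be estimated uniformly consistently if and only if $nq^3\to\infty$. Equivalently, the expected number of events must be of larger order than $n^{2/3}$. Beyond this threshold the optimal rate for the index is $(nq)^{-1/2}$. This holds uniformly in the Cox coefficient $\beta$, including $\beta=0$, where the cure fraction is not identified. We also obtain matching upper and lower bounds for the latency parameters, the cure fraction and the individual cure probabilities. For a fixed follow-up, the index remains $\sqrt n$-estimable under an unspecified Lipschitz single-index latency, provided that the latency index affects the timing of the observed events and is not parallel to the incidence index.

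## 1. Introduction

In oncology, fertility research and credit scoring, part of the population never experiences the event under study. A mixture cure model describes such data through the probability of being susceptible (the incidence) and the distribution of the event time among the susceptible (the latency). A subject who is event-free at the end of the study may be cured, or may fail later. The usual way to resolve this ambiguity is to assume *sufficient follow-up*: no susceptible subject can fail after the study has ended. The $\sqrt n$ theory for a parametric incidence rests on this assumption [13, 15, 17], and current guidance treats it as a prerequisite for fitting the model [14]. It is hard to verify, and the risks of fitting cure models to immature data have long been recognized [6].

Amico, Van Keilegom and Legrand [1] replaced the logistic incidence by a single-index model $\varphi(\gamma^Tx)$ with an unknown link; see [11] for a partly linear extension. Musta and Yuen [16] required $\varphi$ to be monotone, so that the signs of $\gamma$ tell which covariates improve the chance of cure. They proved consistency of a smoothed isotonic likelihood estimator under sufficient follow-up, and left rates of convergence open.

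Less is known when follow-up is insufficient. One can extrapolate under extreme value conditions, with consistency as the length of the study tends to infinity [5]. It is also known that a non-zero proportional hazards effect can identify a mixture cure model [8, 12]. Identifiability does not say how long a study must be, however. Nor does it say what can be learned when the latency effect is small or absent.

In this paper we answer these questions for the model of [16] with continuous covariates. Let $q$ be the probability that a susceptible subject with baseline covariates fails during the study, and let $\beta$ be the Cox coefficient. Write $\beta_\perp$ for the component of $\beta$ orthogonal to $\gamma$, and put

$$
J=\|\beta_\perp\|+\|\beta\|\,(q+\|\beta\|),\qquad \rho_n=\frac1{1+\sqrt{nq^3}\,J}.
$$

Suppose that the boundedness conditions of Section 2 hold and that $\log\varphi$ is bounded away from the affine functions, as it is for the logistic link. When $nq^3$ is large, the following rates are attained, and they are optimal in the local minimax sense.

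| Parameter | Rate |
|---|---|
| index $\gamma$ | $(nq)^{-1/2}$ |
| Cox coefficient $\beta$ | $(nq^3)^{-1/2}+\lVert\beta\rVert\rho_n$ |
| cure fraction | $\rho_n$ |
| individual cure probabilities, in $L_2$ | $(nq)^{-1/3}+\rho_n$ |

When $nq^3$ stays bounded, even $\gamma$ and $-\gamma$ cannot be told apart consistently.

Since $nq$ is the order of the number of events, a short study that is beyond the threshold affects the rate for $\gamma$ only through the events that it misses. This remains true when the cure fraction cannot be estimated at all. The unknown link plays a central role, because it can absorb the scale factor that insufficient follow-up leaves undetermined.

The estimator that attains these rates is of minimum distance type and has no bandwidth. It serves to establish what is statistically possible. We do not give an efficient algorithm or a limit distribution, and our upper bounds do not concern the likelihood estimator of [16].

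Section 2 gives the model and the assumptions, and Section 3 defines the estimator. Section 4 contains the upper and lower bounds. Section 5 treats latency models other than the Cox model. The proofs are in the Appendix.

## 2. Model description

Let $T\in(0,\infty]$ be the event time, $C$ the censoring time and $X\in\mathbb R^d$, $d\ge2$, the covariate vector, with distribution $Q$. We assume that $T$ and $C$ are independent given $X$. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=1\{T\le C\}$. The study ends at time $\tau$. The model is

$$
F(t|x)=\mathbb P(T\le t\mid X=x)=p(x)F_u(t|x),\qquad p(x)=\varphi(\gamma^Tx),\qquad F_u(t|x)=1-\exp\{-\Lambda(t)e^{\beta^Tx}\},
$$

with $\|\gamma\|=1$ and $\varphi$ non-decreasing. We write $\theta=(\gamma,\beta,\varphi,\Lambda)$ and $\psi=\log\varphi$. The cure fraction is $\pi=1-\int p\,dQ$. Define

$$
q=1-e^{-\Lambda(\tau)},\qquad G(t)=\{1-e^{-\Lambda(t)}\}/q .
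$$

Then $G$ is a distribution function on $[0,\tau]$ and $F_u(t|x)=1-\{1-qG(t)\}^{\exp(\beta^Tx)}$.

Let $\nu$ be the uniform distribution on the closed unit ball $\mathbb B$ of $\mathbb R^d$. Fix constants $R,B\ge1$, $\epsilon\in(0,1/2)$ and $\kappa>0$.

**(A1)** $\|X\|\le R$ almost surely and $Q\ge\epsilon\nu$. For every unit vector $v$, the variable $v^TX$ has a density bounded by $1/\epsilon$.

**(A2)** $C\le\tau$ and $\mathbb P(C=\tau\mid X)\ge\epsilon$ almost surely.

**(A3)** $\varphi:[-R,R]\to[\epsilon,1-\epsilon]$ is non-decreasing, $\|\beta\|\le B$, $\Lambda$ is continuous on $[0,\tau]$ with $\Lambda(0)=0$, and $0<q\le1-\epsilon$.

**(A4)** $\inf_{c_0}\int_{-1/2}^{1/2}|\psi(u)-c_0|\,du\ge\kappa$.

**(A5)** $\inf_{c_0,c_1}\int_{-1/2}^{1/2}|\psi(u)-c_0-c_1u|\,du\ge\kappa$.

Let $\Theta$ be the set of parameters satisfying (A3). It imposes no lower bound on $q$ or $\|\beta\|$, and both may depend on $n$. Assumption (A4) says that the link is not flat, and (A5) is a stronger version of it. Every censoring time with $\mathbb P(C\ge\tau\mid X)\ge\epsilon$ satisfies (A2) after truncation at $\tau$.

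The link may jump, and neither the covariate density nor the censoring distribution needs to be smooth in $x$. All covariates are allowed in both components, so we use no exclusion restriction. The upper bounds cover different covariate sets for incidence and latency by padding $\gamma$ and $\beta$ with zeros. Discrete covariates are excluded by (A1).

The model is not identifiable on $\Theta$. When $\beta=0$ we have $F(t|x)=\varphi(\gamma^Tx)\,qG(t)$, which is unchanged if $(\varphi,q)$ is replaced by $(c\varphi,q/c)$.

Throughout, the constants $c,C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(d,R,B,\epsilon,\kappa)$. Under (A1)–(A3), $\mathbb P(\Delta=1\mid X)\asymp q$. Probabilities and expectations are outer ones where necessary.

## 3. Estimation method

Let $\mathcal A_j$ be the class of intersections of at most $j$ open or closed half-spaces, including $\mathbb R^d$. It is a Vapnik–Chervonenkis (VC) class. For a signed measure $\mu$, put $\|\mu\|_j=\sup_{A\in\mathcal A_j}|\mu(A)|$. We write $fm$ for the measure with density $f$ with respect to $m$.

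Set $k=d+4$. Let $Q_n$ be the empirical distribution of the covariates, and let $H_\theta(t|x)=-\log\{1-F(t|x)\}$ be the population cumulative hazard. The procedure has three steps.

**Step 1. Balancing the risk sets.** For $m\in\{\nu,Q_n\}$ and $t\le\tau$, let $\omega^m(t)$ be the minimizer of smallest Euclidean norm of the convex function

$$
\omega\longmapsto\Big\|\frac1n\sum_{i=1}^n\omega_i1\{Y_i\ge t\}\,\delta_{X_i}-m\Big\|_{k+3},\qquad\omega\in[0,\epsilon^{-3}]^n, \tag{3.1}
$$

where $\delta_x$ is the point mass at $x$. Define

$$
\hat H^m(t,A)=\frac1n\sum_{i=1}^n\Delta_i\,\omega_i^m(Y_i)\,1\{Y_i\le t,\ X_i\in A\}.
$$

This is an estimator of $\int_AH_\theta(t|x)\,dm(x)$.

**Step 2. Minimum distance.** Let $\hat\theta=(\hat\gamma,\hat\beta,\hat\varphi,\hat\Lambda)$ minimize over $\Theta$, up to $1/n$, the criterion

$$
\mathbb D_n(\theta)=\max_{m\in\{\nu,Q_n\}}\ \sup_{t\le\tau}\big\|\hat H^m(t,\cdot)-H_\theta(t|\cdot)\,m\big\|_k .
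$$

Put $\hat\pi=1-\int\hat\varphi(\hat\gamma^Tx)\,dQ_n(x)$, and let $\hat F_u$ be the fitted latency.

**Step 3. Refitting the incidence.** Let $\mathcal P$ be the class of functions $\varphi(\gamma^Tx)$ allowed by (A3). Let $\hat p$ minimize over $\tilde p\in\mathcal P$, up to $1/n$,

$$
\frac1n\sum_{i=1}^n\int_0^{\tilde p(X_i)}\big[-\log\{1-s\hat F_u(Y_i|X_i)\}-\Delta_i\big]\,ds. \tag{3.2}
$$

For a fixed index this is a convex isotonic problem. The step is needed only for the individual cure probabilities.

The procedure uses the bounds $\epsilon$, $R$ and $B$. It requires no knowledge of $q$, $J$ or $\kappa$.

### 3.1. Comparison with related methods

Minimum distance estimation over a class of sets is classical [22]. Weights that balance a class of functions are used to estimate linear functionals, for example in [10]. We balance each risk set separately. The weights are then predictable, and the censoring distribution never has to be estimated.

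Three further ideas enter the analysis. Conditioning on failure before $\tau$ removes the incidence and leaves a right-truncated Cox model, as studied in [7]. Smoothed gradients recover an index, as in average derivative estimation [9]. A nonlinear link separates an index from a linear term in the same covariates, as in [21].

When the response is observed, [3] obtained the rate $n^{-1/3}$ for least squares in the monotone single-index model, and [4] constructed $\sqrt n$-consistent index estimators under smoothness conditions. Our problem has the additional difficulty that identification fails at $\beta=0$ and degenerates as $q\to0$. The bounds must be uniform near both.

Unlike [16], we do not impose the zero-tail constraint, which declares subjects censored after the last event to be cured. Remark 4.7 shows that this constraint can reverse every sign of the index.

## 4. Asymptotic properties

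We first explain where the rates come from. The density of $F(\cdot|x)$ with respect to $G$ satisfies

$$
\log f(t|x)=\big\{\psi(\gamma^Tx)+\beta^Tx+\log q\big\}+(e^{\beta^Tx}-1)\log\{1-qG(t)\}. \tag{4.1}
$$

About $nq$ events are observed. Their covariates reveal the term in braces, whose non-affine part determines $\pm\gamma$. However, a constant can be moved between $\psi$ and $\log q$, and a linear function can be moved between $\psi$ and $\beta$. Only the last term of (4.1) detects such changes. It is of order $q\|\beta\|$, so the relevant information is at most of order $nq\cdot q^2$.

Define

$$
\sigma_n=(nq^3)^{-1/2},\qquad J_0=\|\beta\|(q+\|\beta\|),\qquad J=\|\beta_\perp\|+J_0,\qquad\rho_n=\frac{\sigma_n}{\sigma_n+J},
$$

where $\beta_\perp=\beta-(\gamma^T\beta)\gamma$. The first proposition bounds the noise in the criterion.

**Proposition 4.1.** *Under (A1)–(A3), the true parameter satisfies*

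$$
\mathbb E\,\mathbb D_n(\theta)\lesssim\sqrt{q/n}+(\log 2n)^2/n .
$$

The second is deterministic and is the core of the argument. Put

$$
D_m(\theta,\tilde\theta)=\sup_{t\le\tau}\big\|\{H_\theta(t|\cdot)-H_{\tilde\theta}(t|\cdot)\}\,m\big\|_k,
$$

and mark quantities that belong to $\tilde\theta$ with a tilde.

**Proposition 4.2.** *There is $c>0$ with the following property. Let $\theta,\tilde\theta\in\Theta$, let $\theta$ satisfy (A4), and suppose that $D_\nu(\theta,\tilde\theta)\le q^2\sigma$ for some $0<\sigma\le c$. With $\rho=\sigma/(\sigma+J_0)$,*

$$
\|\tilde\gamma-\gamma\|+\|\tilde\beta-\beta\|\lesssim\sigma+\|\beta\|\rho,
$$

$$
\sup_{t\le\tau}|\tilde\Lambda(t)-\Lambda(t)|+\sup_{t\le\tau,\ \|x\|\le R}|\tilde F_u(t|x)-F_u(t|x)|\lesssim q\rho .
$$

*Moreover, $|\int(\tilde p-p)\,dm|\lesssim\rho$ for every probability measure $m$ on $\{\|x\|\le R\}$ with $D_m(\theta,\tilde\theta)\le q^2\sigma$.*

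*If $\theta$ satisfies (A5), then $J_0$ can be replaced by $J$, and $\|\tilde\gamma-\gamma\|\lesssim q\sigma$.*

**Theorem 4.3 (upper bounds).** *For every $\alpha\in(0,1)$ there is $K=K(\alpha,d,R,B,\epsilon,\kappa)$ such that, if (A1)–(A3) and (A5) hold and $nq^3\ge K$, then with probability at least $1-\alpha$,*

$$
\begin{aligned}
\|\hat\gamma-\gamma\|&\le K(nq)^{-1/2},\\
\|\hat\beta-\beta\|&\le K(\sigma_n+\|\beta\|\rho_n),\\
\sup_{t\le\tau}|\hat\Lambda(t)-\Lambda(t)|&\le Kq\rho_n,\\
|\hat\pi-\pi|&\le K\rho_n,\\
\|\hat p-p\|_{L_2(Q)}&\le K\{(nq)^{-1/3}+\rho_n\}.
\end{aligned}\tag{4.2}
$$

*If (A5) is weakened to (A4), the last four bounds hold with $J_0$ in place of $J$, and $\|\hat\gamma-\gamma\|$ obeys the resulting bound for $\|\hat\beta-\beta\|$.*

The lower bounds hold around every smooth parameter that is not too close to the boundary of the class. Call $\theta\in\Theta$ *regular* if (A5) holds with $2\kappa$ and, for some $L\ge1$,

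$$
1/L\le\psi'\le L,\qquad\epsilon e^{2LR}\le\varphi\le1-2\epsilon\quad\text{on }[-R,R],\qquad\|\beta\|\le B-L .
$$

A parameter with a logistic link is regular once $\epsilon$ and $\kappa$ are small enough and $B$ is large enough. Regularity places no further restriction on $\Lambda$.

**Theorem 4.4 (lower bounds).** *Fix covariate and censoring distributions satisfying (A1) and (A2); they may be known to the statistician. Let $\theta$ be regular.*

*(a) Suppose that $nq^3\ge1$. There is a finite set $\Theta'\ni\theta$ of parameters satisfying (A3) and (A5), on which $q$ and the five rates in (4.2) are within constant factors of their values at $\theta$, with the following property. For each of the five errors in (4.2) and for every estimator,*

$$
\max_{\tilde\theta\in\Theta'}\mathbb P_{\tilde\theta}(\text{error}\ge c\times\text{rate})\ge c .
$$

*(b) Suppose that $q\le(1-\epsilon)e^{-LR}$. There is a parameter $\tilde\theta$ satisfying (A3) and (A5) with*

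$$
\tilde\gamma=-\gamma,\qquad\|\tilde\beta-\beta\|=L,\qquad\tilde\pi-\pi\ge c,\qquad\tilde q=e^{LR}q,
$$

*such that the Kullback–Leibler divergence between the laws of the sample under $\tilde\theta$ and $\theta$ is at most $Cnq^3$.*

**Corollary 4.5.** *Assume (A1) and (A2).*

*(a) Suppose that a regular parameter exists, with constant $L$, and let $q_n\in(0,1-\epsilon]$. Consider the parameters satisfying (A3), (A5) and $q_n\le q\le e^{LR}q_n$. An estimator of $\gamma$ that is uniformly consistent over this class exists if and only if $nq_n^3\to\infty$.*

*(b) Fix $q_0>0$. Uniformly over the parameters satisfying (A3), (A4) and $q\ge q_0$,*

$$
\|\hat\gamma-\gamma\|+\|\hat\beta-\beta\|=O_P(n^{-1/2}),\qquad|\hat\pi-\pi|=O_P\Big(\frac1{1+\sqrt n\,\|\beta\|}\Big).
$$

Part (b) is a semiparametric instance of the pattern of weak identification that Andrews and Cheng [2] describe for finite-dimensional parameters.

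For short studies, the direction of $\beta$ also matters. The cure fraction is estimated consistently as soon as $nq^3\|\beta_\perp\|^2\to\infty$. If instead $\beta$ is parallel to $\gamma$ and $\|\beta\|\le q$, the condition becomes $nq^5\|\beta\|^2\to\infty$.

**Remark 4.6.** Assumption (A5) cannot be weakened to (A4) in the first bound of (4.2). Let $\psi(u)=c_0+c_1u$, $\|\beta\|\le B-1$ and $\sigma_n\le1$. Move $\gamma$ to a unit vector $\tilde\gamma$ at distance $c\sigma_n$, and set $\tilde\beta=\beta+c_1(\gamma-\tilde\gamma)$. By (A.9) below, the laws of the two samples have bounded divergence. The error for $\gamma$ is therefore at least of order $(nq^3)^{-1/2}$.

**Remark 4.7.** Let $C=\tau$ for all subjects. The zero-tail constraint then labels every censored subject as cured, and the likelihood for the incidence becomes the Bernoulli likelihood of $\Delta$. Suppose that $\psi'\le L$ and $\beta=-2L\gamma$. By (A.2) below, $\log\mathbb P(\Delta=1\mid X=x)$ is a function of $\gamma^Tx$ with derivative at most $-L+O(q)$. For small $q$, the indicator $\Delta$ thus follows a monotone single-index model exactly, with index $-\gamma$. The zero-tail likelihood then targets an index with all signs reversed.

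## 5. Unspecified single-index latency

Identification of the cure fraction in Section 4 depends on proportional hazards. Estimation of the index is more robust. Suppose only that

$$
F_u(t|x)=\Psi(t,\beta^Tx),\qquad\Psi(t,u)=\int_0^t\xi(s,u)\,dG(s),\qquad\|\beta\|=1,\quad t\le\tau. \tag{5.1}
$$

Here $G$ is an unknown continuous distribution function on $[0,\tau]$. The function $\xi$ is also unknown. We assume that $\epsilon\le\xi\le1/\epsilon$, that $\xi(s,\cdot)$ is Lipschitz with constant $1/\epsilon$, and that $\Psi\le1$. The link is as in (A3).

For a fixed follow-up and suitable $\epsilon$, this class contains the Cox and proportional odds models. It also contains the accelerated failure time models whose baseline density $f_0$ is positive and has $tf_0'(t)/f_0(t)$ bounded on bounded intervals. The cure fraction is not identified, because $(\varphi,\xi)$ and $(c\varphi,\xi/c)$ give the same distribution.

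We impose two conditions on the true parameter.

**(B1)** $\|\gamma-(\gamma^T\beta)\beta\|\ge\kappa$.

**(B2)** For some $t_0$ with $G(t_0)\ge\kappa$, the function $g(u)=\log\{\Psi(t_0,u)/\Psi(\tau,u)\}$ satisfies $\inf_{c_0}\int_{-1/2}^{1/2}|g(u)-c_0|\,du\ge\kappa$.

Thus the two indices are not parallel, and the latency index affects the timing of the events that occur before $\tau$.

**Theorem 5.1.** *Carry out Steps 1 and 2 of Section 3 over the model (5.1). Suppose that (A1), (A2), (A5), (B1) and (B2) hold. For every $\alpha\in(0,1)$ there is $K=K(\alpha,d,R,\epsilon,\kappa)$ such that, with probability at least $1-\alpha$,*

$$
\|\hat\gamma-\gamma\|+\min\{\|\hat\beta-\beta\|,\|\hat\beta+\beta\|\}\le Kn^{-1/2}.
$$

## Appendix A. Technical lemmas and proofs

The first lemma is a version of the Koksma–Hlawka inequality.

**Lemma A.1.** *For $i=1,\dots,j$, let $g_i(x)=f_i(v_i^Tx)$, where $\|v_i\|=1$ and $f_i$ maps $[-R,R]$ into a compact interval $I_i$. Suppose that each $f_i$ is monotone or Lipschitz, and let $\Phi\in C^j(I_1\times\dots\times I_j)$. For every signed measure $\mu$ on $\{\|x\|\le R\}$ and every $A\in\mathcal A_l$, $l\ge0$,*

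$$
\Big|\int_A\Phi(g_1,\dots,g_j)\,d\mu\Big|\le C'\,\|\Phi\|_{C^j}\,\|\mu\|_{j+l}.
$$

*Here $C'$ depends only on $j$ and on upper bounds for the lengths of the $I_i$ and the total variations of the $f_i$.*

*Proof.* Apply the fundamental theorem of calculus in each coordinate to obtain

$$
\Phi(g_1,\dots,g_j)=\sum_{S\subset\{1,\dots,j\}}\int\partial_S\Phi(u)\prod_{i\in S}1\{g_i>u_i\}\prod_{i\in S}du_i ,
$$

where $u_i=\min I_i$ for $i\notin S$.

If $f_i$ is monotone, then $1\{g_i>u\}$ is the indicator of a half-space. If $f_i$ is Lipschitz, let $N_i(u)$ be the number of solutions of $f_i=u$. The set $\{f_i>u\}$ consists of at most $N_i(u)+1$ intervals, so $1\{g_i>u\}$ is a signed sum of at most $2N_i(u)+2$ indicators of half-spaces. By Banach's indicatrix theorem, $\int N_i(u)\,du$ equals the total variation of $f_i$. Expand the products and integrate over $A$. ∎

For $\theta,\tilde\theta\in\Theta$, define

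$$
V=\|q\beta-\tilde q\tilde\beta\|+q\|\beta\|\big(|q-\tilde q|+\|\beta-\tilde\beta\|\big).
$$

**Lemma A.2.** *Let $f$ be a fixed smooth function on $[0,1)\times\mathbb R$ with $f(0,b)=f(z,0)=0$. Uniformly in $g\in[0,1]$, the function $x\mapsto f(qg,\beta^Tx)-f(\tilde qg,\tilde\beta^Tx)$ has $C^3$ norm $O(V)$ on $\{\|x\|\le R\}$.*

*Proof.* Write $f(z,b)=zbf_1(z,b)$ with $f_1$ smooth. The difference equals

$$
g\,(q\beta-\tilde q\tilde\beta)^Tx\,f_1(\tilde qg,\tilde\beta^Tx)+g\,q\beta^Tx\,\big\{f_1(qg,\beta^Tx)-f_1(\tilde qg,\tilde\beta^Tx)\big\}.
$$

The term in braces has $C^3$ norm $O(|q-\tilde q|+\|\beta-\tilde\beta\|)$. ∎

### Proof of Proposition 4.1

We have $H_\theta(dt|x)=\lambda(t,x)\,dG(t)$ with $\lambda=f/(1-F)$. By (4.1), $\lambda(t,x)/q$ is a function of $(\varphi(\gamma^Tx),\beta^Tx)$ with uniformly bounded $C^2$ norm.

Consider the filtration generated by all the covariates and by the failures and censorings up to time $t$. The processes

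$$
M_i(t)=\Delta_i1\{Y_i\le t\}-\int_0^t1\{Y_i\ge s\}\lambda(s,X_i)\,dG(s)
$$

are martingales with no common jumps. Fix $m$. Given the covariates, $\omega^m(t)$ is a function of the risk set $\{i:Y_i\ge t\}$, so it is predictable. Let $\mu_t$ be the signed measure in (3.1) at the minimizer. Then

$$
\hat H^m(t,A)-\int_AH_\theta(t|x)\,dm(x)=\frac{Z_A(t)}n+\int_0^t\!\!\int_A\lambda(s,x)\,d\mu_s(x)\,dG(s), \tag{A.1}
$$

where $Z_A(t)=\sum_i1_A(X_i)\int_0^t\omega_i^m\,dM_i$.

*The second term.* By Lemma A.1, it is at most $Cq\int_0^\tau\|\mu_s\|_{k+3}\,dG(s)$ in absolute value, uniformly in $t$ and $A\in\mathcal A_k$.

Put $y(s,x)=\mathbb P(Y\ge s\mid X=x)$, which is at least $\epsilon^2$. For $m=\nu$, the weights $(d\nu/dQ)(X_i)/y(s,X_i)$ are feasible in (3.1), and the corresponding weighted empirical measure has mean $\nu$. For $m=Q_n$, the weights $1/y(s,X_i)$ are feasible, and both the weighted empirical measure and $Q_n$ have mean $Q$.

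For fixed $s$, these are empirical processes indexed by a VC class multiplied by a single bounded function. The maximal inequality [20, Theorem 2.14.1] and the minimality of $\omega^m(s)$ give $\mathbb E\|\mu_s\|_{k+3}\lesssim n^{-1/2}$ for each $s$. The expected supremum of the second term is therefore $O(qn^{-1/2})$.

*The first term.* Condition on the covariates. If $A$ and $A'$ differ on at most $l$ sample points, the martingale $Z_A-Z_{A'}$ has jumps bounded by $\epsilon^{-3}$ and predictable variation at most $Cql$. Bernstein's inequality for martingales [19, Lemma 2.1] gives

$$
\mathbb P\Big(\sup_t|Z_A(t)-Z_{A'}(t)|\ge z\Big)\le2\exp\Big\{-\frac{z^2}{2(Cql+\epsilon^{-3}z)}\Big\}.
$$

By [20, Lemma 2.2.10], the maximum of $N$ such suprema has expectation $O(\sqrt{ql\log(1+N)}+\log(1+N))$.

The class $\mathcal A_k$ has $2^{-j}$-nets in $L_1(Q_n)$ of cardinality at most $C2^{Cj}$ [20, Theorem 2.6.4]. Chain along these nets, starting from the empty set at $j=0$ and stopping at the first $j$ with $2^{-j}<1/n$. At that level every set is matched exactly on the sample. Hence

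$$
\mathbb E\sup_{A,t}|Z_A(t)|\lesssim\sum_{1\le j\le1+\log_2n}\big(\sqrt{qn2^{-j}j}+j\big)\lesssim\sqrt{qn}+(\log2n)^2 .
$$

Together with (A.1), this proves the proposition. ∎

### Proof of Proposition 4.2

Put $\delta=q\sigma$, so that $D_\nu(\theta,\tilde\theta)\le q\delta$ and $\delta\le c$. We use the weak norm

$$
\|f\|_*=\sup\Big\{\Big|\int\phi f\,d\nu\Big|:\ \|\phi\|_{C^k([-R,R]^d)}\le1\Big\}
$$

and the representation

$$
\log F(t|x)=\psi(\gamma^Tx)+\beta^Tx+\log\{qG(t)\}+w(qG(t),\beta^Tx),\qquad w(z,b)=\log\frac{1-(1-z)^{e^b}}{ze^b}. \tag{A.2}
$$

The function $w$ is smooth on $[0,1)\times\mathbb R$ and vanishes when $z=0$ or $b=0$. Direct expansion gives

$$
\partial_bw(z,0)=-\sum_{j\ge1}\frac{z^j}{j(j+1)},\qquad\partial_b^2w(z,0)=-\frac z2+O(z^2).
$$

**Step 1. Passing to logarithms.** We have $H(t|x)\asymp qG(t)$ and $\tilde H(t|x)\asymp\tilde q\tilde G(t)$, uniformly in $t$ and $x$. Take $A=\mathbb R^d$ in the definition of $D_\nu$. For small $c$, this shows that $\tilde q\tilde G(t)\asymp q$ whenever $G(t)\ge1/4$. In particular, $\tilde q\asymp q$.

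For such $t$,

$$
\log F-\log\tilde F=\frac{H-\tilde H}q\int_0^1\frac{q\,ds}{\exp\{sH+(1-s)\tilde H\}-1}.
$$

Regard $H/q$ and $\tilde H/q$ as functions of $(x,p,\tilde p)\in[-R,R]^d\times[\epsilon,1-\epsilon]^2$. They are bounded away from zero and have bounded $C^k$ norms. The integral above therefore has bounded $C^k$ norm as a function of $(x,p,\tilde p)$. Apply Lemma A.1 to the $d$ coordinates of $x$ and the two links. This gives

$$
\|\log F(t|\cdot)-\log\tilde F(t|\cdot)\|_*\lesssim\delta\qquad\text{whenever }G(t)\ge1/4. \tag{A.3}
$$

**Step 2. The timing of the events gives $V\lesssim\delta$.** Choose $t_1,t_2$ with $g_1:=G(t_1)=1/2$ and $g_2:=G(t_2)=1/4$, and put $\tilde g_i=\tilde G(t_i)\in(0,1]$. The contrasts

$$
U_i(x)=\log\frac{F(t_i|x)}{F(\tau|x)}=\log g_i+w(qg_i,\beta^Tx)-w(q,\beta^Tx)
$$

do not involve the link. Let $\eta=\max_{i=1,2}\|U_i-\tilde U_i\|_{C^2(\mathbb B)}$, which is finite. We first show that $V\lesssim\eta$.

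Evaluation at $x=0$ gives $|g_i-\tilde g_i|\le|\log g_i-\log\tilde g_i|\le\eta$. With $v=q\beta$, the derivatives at zero are

$$
\nabla U_i(0)=v\,\Gamma_1(q,g_i),\qquad\nabla^2U_i(0)=v\beta^T\,\Gamma_2(q,g_i),
$$

where

$$
\Gamma_1(q,g)=\sum_{j\ge1}\frac{q^{j-1}(1-g^j)}{j(j+1)},\qquad\Gamma_2(q,g)=\frac{\partial_b^2w(qg,0)-\partial_b^2w(q,0)}q .
$$

Both functions are smooth on $[0,1-\epsilon]\times[0,1]$. Moreover, $1/4\le\Gamma_1(q,1/2)\le1$ and $\Gamma_2(0,1/2)=1/4$. Replacing $\tilde g_i$ by $g_i$ costs $O(\eta)$, so

$$
\|v\,\Gamma_1(q,g_i)-\tilde v\,\Gamma_1(\tilde q,g_i)\|\lesssim\eta,\qquad i=1,2. \tag{A.4}
$$

Let $S(q)=\Gamma_1(q,1/4)/\Gamma_1(q,1/2)$ and $c_j=(1-2^{-j})/\{j(j+1)\}$. The denominator of $S$ has coefficients $c_j$, and the numerator has coefficients $c_j(1+2^{-j})$. Therefore

$$
S'(q)\,\Gamma_1(q,1/2)^2=\sum_{j<l}c_jc_l\,(l-j)(2^{-l}-2^{-j})\,q^{j+l-3}\le-\frac{c_1c_2}4,
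$$

and $|S(q)-S(\tilde q)|\gtrsim|q-\tilde q|$.

In (A.4), subtract $S(\tilde q)$ times the vector for $i=1$ from the vector for $i=2$. This eliminates $\tilde v$ and leaves $v\,\Gamma_1(q,1/2)\{S(q)-S(\tilde q)\}=O(\eta)$. Using (A.4) once more, we obtain

$$
\|v\|\,|q-\tilde q|\lesssim\eta,\qquad\|v-\tilde v\|\lesssim\eta .
$$

With these two bounds, comparison of the Hessians for $i=1$ gives

$$
\|v\|\,\|\beta-\tilde\beta\|\,|\Gamma_2(q,1/2)|\lesssim\eta .
$$

Choose an absolute constant $q_1>0$ such that $\Gamma_2(q,1/2)\ge1/8$ for $q\le q_1$. For those $q$ we get $\|v\|\,\|\beta-\tilde\beta\|\lesssim\eta$. For $q>q_1$, the same bound follows from the identity $q(\beta-\tilde\beta)=v-\tilde v+(\tilde q-q)\tilde\beta$. Hence $V\lesssim\eta$.

Lemma A.2 now gives

$$
\|U_i-\tilde U_i\|_{C^3(\mathbb B)}\lesssim|\log g_i-\log\tilde g_i|+V\lesssim\eta .
$$

The embedding $C^3(\mathbb B)\subset C^2(\mathbb B)$ is compact, and $\|\cdot\|_*$ is a weaker norm on $C^2(\mathbb B)$. By Ehrling's lemma, for each $\zeta>0$ there is $C_\zeta$ such that $\|f\|_{C^2}\le\zeta\|f\|_{C^3}+C_\zeta\|f\|_*$ for all $f\in C^3(\mathbb B)$. With (A.3), this yields $\eta\le C\zeta\eta+CC_\zeta\delta$. Taking $\zeta=1/(2C)$ gives

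$$
V\lesssim\eta\lesssim\delta. \tag{A.5}
$$

**Step 3. The latency parameters.** Put $a=|q-\tilde q|/q$, so that $a\lesssim1$. Since $v-\tilde v=\tilde q(\beta-\tilde\beta)+(q-\tilde q)\beta$, dividing (A.5) by $q$ gives

$$
\Big\|\frac{\tilde q}q(\beta-\tilde\beta)+\frac{q-\tilde q}q\,\beta\Big\|\lesssim\sigma,\qquad q\|\beta\|\,a\lesssim\sigma,\qquad\|\beta\|\,\|\beta-\tilde\beta\|\lesssim\sigma. \tag{A.6}
$$

The first and third bounds imply $a\|\beta\|^2\lesssim\sigma$. Thus $a(\sigma+J_0)\lesssim\sigma$, that is, $a\lesssim\rho$. The first bound also gives

$$
\|\beta-\tilde\beta\|\lesssim\sigma+a\|\beta\|\lesssim\sigma+\|\beta\|\rho\lesssim\sqrt\sigma, \tag{A.7}
$$

where the last step uses $\sigma+J_0\ge2\sqrt\sigma\,\|\beta\|$.

**Step 4. The index.** By (A.2), (A.3) at $t=\tau$, Lemma A.2 and (A.5),

$$
\big\|\psi(\gamma^Tx)-\tilde\psi(\tilde\gamma^Tx)+(\beta-\tilde\beta)^Tx+\log(q/\tilde q)\big\|_*\lesssim\delta .
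$$

Fix $h\in(0,1/2]$ with $h\log(1/\epsilon)\le\kappa/2$. Let $\chi$ be a smooth radial probability density on $\mathbb R^d$ supported in the ball of radius $h$. The convolution of $\psi(\gamma^Tx)$ with $\chi$ is $\psi_h(\gamma^Tx)$, where $\psi_h(u)=\int\psi(u+y_1)\chi(y)\,dy$. By monotonicity and boundedness, $0\le\psi_h',\tilde\psi_h'\le C$ on $[-1/2,1/2]$. Use translates of the partial derivatives of $\chi$ as test functions in the weak norm. This gives

$$
\big\|\psi_h'(\gamma^Tx)\,\gamma-\tilde\psi_h'(\tilde\gamma^Tx)\,\tilde\gamma+\beta-\tilde\beta\big\|\lesssim\delta,\qquad\|x\|\le1/2. \tag{A.8}
$$

Monotonicity also gives $\int_{-1/2}^{1/2}|\psi-\psi_h|\le h\log(1/\epsilon)\le\kappa/2$. Comparing $\psi_h$ with the constant $\psi_h(0)$, we see from (A4) that $\max_{|u|\le1/2}\psi_h'(u)\ge2\kappa$.

For unit vectors and $s,\tilde s\ge0$ we have $s\|\gamma-\tilde\gamma\|\le2\|s\gamma-\tilde s\tilde\gamma\|$. So (A.8) implies

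$$
\|\gamma-\tilde\gamma\|\lesssim\delta+\|\beta-\tilde\beta\| .
$$

With (A.7), this proves the first assertion. It also shows that $\gamma^T\tilde\gamma>0$ when $c$ is small.

Now assume (A5). Comparing $\psi_h$ with its tangent at zero shows that $\psi_h'(u_1)-\psi_h'(u_2)\ge2\kappa$ for some $u_1,u_2\in[-1/2,1/2]$. Evaluate the vector in (A.8) at $u_1\gamma$ and $u_2\gamma$, subtract, and project orthogonally to $\tilde\gamma$. We get $\|\gamma-(\gamma^T\tilde\gamma)\tilde\gamma\|\lesssim\delta$. Since $\gamma^T\tilde\gamma>0$, it follows that

$$
\|\gamma-\tilde\gamma\|\lesssim\delta=q\sigma .
$$

Next project (A.8) orthogonally to $\gamma$. This shows that the component of $\beta-\tilde\beta$ orthogonal to $\gamma$ is $O(\delta)$. The same projection in the first bound of (A.6) gives $a\|\beta_\perp\|\lesssim\sigma$. Hence $a\lesssim\sigma/(\sigma+J)$, and (A.7) holds with this value of $\rho$.

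**Step 5. The cure fraction and the baseline.** With either definition of $\rho$ we have $\delta\le\sigma\lesssim\rho$ and $a+\|\beta-\tilde\beta\|\lesssim\rho$. By (A.2), $F_u(\tau|x)/\tilde F_u(\tau|x)=1+O(\rho)$ uniformly on $\{\|x\|\le R\}$. Write

$$
\tilde p(x)-p(x)=\frac{\tilde F(\tau|x)-F(\tau|x)}{\tilde F_u(\tau|x)}+p(x)\Big\{\frac{F_u(\tau|x)}{\tilde F_u(\tau|x)}-1\Big\}.
$$

As in Step 1, the first term is $(\tilde H-H)(\tau|x)/q$ times a function of $(x,p,\tilde p)$ with bounded $C^k$ norm. If $D_m(\theta,\tilde\theta)\le q\delta$, Lemma A.1 therefore gives

$$
\Big|\int\phi\,(\tilde p-p)\,dm\Big|\lesssim\rho\,\|\phi\|_{C^k([-R,R]^d)} .
$$

The choice $\phi=1$ proves the assertion about $\int(\tilde p-p)\,dm$.

Fix any $t\le\tau$. The choice $\phi=\tilde F_u(t|\cdot)$, $m=\nu$ gives $\int(\tilde p-p)\tilde F_u\,d\nu=O(q\rho)$. Lemma A.1 also gives $\int(F-\tilde F)\,d\nu=O(q\delta)$. Hence $\int p\,(F_u-\tilde F_u)\,d\nu=O(q\rho)$.

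With $z=qG(t)$ and $\tilde z=\tilde q\tilde G(t)$, the mean value theorem gives

$$
F_u(t|x)-\tilde F_u(t|x)=(z-\tilde z)\,b(t,x)+O(q\|\beta-\tilde\beta\|),\qquad b(t,x)\asymp1 .
$$

Therefore $|z-\tilde z|\lesssim q\rho$. The bounds for $F_u$ and for $\Lambda(t)=-\log(1-z)$ follow. ∎

### Proof of Theorem 4.3

In this proof, constants may also depend on $\alpha$. Since $nq^3\ge1$, we have $nq\ge n^{2/3}$, and so $(\log2n)^2/n\lesssim\sqrt{q/n}=q^2\sigma_n$. By Proposition 4.1 and Markov's inequality, there is $K_1\ge1$ such that, with probability at least $1-\alpha/4$,

$$
D_m(\theta,\hat\theta)\le2\,\mathbb D_n(\theta)+1/n\le K_1q^2\sigma_n,\qquad m\in\{\nu,Q_n\}.
$$

If $K$ is large enough, then $K_1\sigma_n\le c$, and Proposition 4.2 applies with $\sigma=K_1\sigma_n$. In addition, $|\int p\,d(Q_n-Q)|\lesssim n^{-1/2}\lesssim\rho_n$ with probability at least $1-\alpha/4$. This proves all assertions except the one for $\hat p$. It also gives $\sup|\hat F_u-F_u|\lesssim q\rho_n$. Under (A4) alone, read $J_0$ for $J$ here and below.

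Let $\hat\ell_{\tilde p}$ denote the summand in (3.2), and let $\ell_{\tilde p}$ be the same function with the true $F_u$. Write $\mathbb P_n$ for the empirical measure of the observations and $\|\cdot\|_Q$ for the $L_2(Q)$ norm.

The function $s\mapsto\mathbb E[-\log\{1-sF_u(Y|X)\}-\Delta\mid X]$ vanishes at $s=p(X)$, because $\mathbb E\{M_i(\tau)\mid X_i\}=0$. Its derivative is at least $\mathbb P(Y=\tau\mid X)F_u(\tau|X)\gtrsim q$. Thus

$$
\mathbb P(\ell_{\tilde p}-\ell_p)\ge cq\|\tilde p-p\|_Q^2 .
$$

Furthermore, $|\ell_{p_1}-\ell_{p_2}|\le(\Delta+Cq)\,|p_1-p_2|(X)$ and $\mathbb E\{(\Delta+Cq)^2\mid X\}\lesssim q$.

The $\zeta$-bracketing entropy of $\mathcal P$ in $L_2(Q)$ is $O(1/\zeta)$ for $\zeta\le1$; compare [3]. To see this, extend the links as constants outside $[-R,R]$. Take monotone $\zeta$-brackets $[\varphi^L,\varphi^U]$ in $L_2[-2R,2R]$ with values in $[\epsilon,1-\epsilon]$ [20, Theorem 2.7.5], and take a $\zeta^2$-net $\{\gamma_j\}$ of the sphere. The brackets

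$$
\big[\varphi^L(\gamma_j^Tx-R\zeta^2),\ \varphi^U(\gamma_j^Tx+R\zeta^2)\big]
$$

cover $\mathcal P$, and they have size $O(\zeta)$ by monotonicity and (A1).

For $r\le1$, the class $\{\ell_{\tilde p}-\ell_p:\|\tilde p-p\|_Q\le r\}$ is therefore uniformly bounded, has $L_2$ radius $O(\sqrt q\,r)$, and has bracketing integral $O(\sqrt{qr})$. Put $r_n=(nq)^{-1/3}$. The bracketing maximal inequality [20, Lemma 3.4.2] gives, for $r_n\le r\le1$,

$$
\mathbb E\sup_{\|\tilde p-p\|_Q\le r}|(\mathbb P_n-\mathbb P)(\ell_{\tilde p}-\ell_p)|\lesssim\sqrt{\frac{qr}n}+\frac1{nr}\lesssim qr^2\Big(\frac{r_n}r\Big)^{3/2}.
$$

Apply Markov's inequality on dyadic shells and sum. For a large constant $K_2$, with probability at least $1-\alpha/4$,

$$
\mathbb P_n(\ell_{\tilde p}-\ell_p)\ge\tfrac c2\,q\|\tilde p-p\|_Q^2\qquad\text{whenever }\|\tilde p-p\|_Q\ge K_2r_n .
$$

The same entropy bound shows that, with probability at least $1-\alpha/4$, we have $\mathbb P_n|\tilde p-p|\le\|\tilde p-p\|_Q+Cn^{-1/2}$ for all $\tilde p\in\mathcal P$. Finally,

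$$
|(\hat\ell_{\tilde p}-\hat\ell_p)-(\ell_{\tilde p}-\ell_p)|\lesssim q\rho_n\,|\tilde p-p|(X).
$$

Let $\hat r=\|\hat p-p\|_Q$. Since $\mathbb P_n(\hat\ell_{\hat p}-\hat\ell_p)\le1/n$, either $\hat r<K_2r_n$ or $q\hat r^2\lesssim q\rho_n(\hat r+n^{-1/2})+1/n$. In both cases $\hat r\lesssim r_n+\rho_n$. ∎

### Proof of Theorem 4.4

All alternatives below have the same $G$ as $\theta$ and satisfy $\tilde q\asymp q$. Put

$$
W(x)=\tilde\psi(\tilde\gamma^Tx)-\psi(\gamma^Tx)+(\tilde\beta-\beta)^Tx+\log(\tilde q/q).
$$

By (4.1) and Lemma A.2, $|\log(\tilde f/f)|\le|W|+CV$, which is bounded.

Consider the experiment in which all subjects are followed until $\tau$. Since $f\lesssim q$ and $1-F(\tau|x)\ge\epsilon$, the conditional $\chi^2$ divergence given $X=x$ is

$$
\int(\tilde f/f-1)^2f\,dG+\frac{\{\tilde F(\tau|x)-F(\tau|x)\}^2}{1-F(\tau|x)}\lesssim q\{W(x)^2+V^2\}.
$$

Further censoring is a randomization that does not depend on the parameter. The Kullback–Leibler divergence between the laws of the observed samples therefore satisfies

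$$
\mathrm{KL}_n(\tilde\theta,\theta)\lesssim nq\Big(\int W^2\,dQ+V^2\Big). \tag{A.9}
$$

We use the two-point bound [18, Theorem 2.2]: if two parameter values are $2r$ apart and $\mathrm{KL}_n\le C$, then every estimator errs by at least $r$ with probability at least $e^{-C}/4$ under one of them.

*Part (a).* Put $\delta_n=(nq)^{-1/2}=q\sigma_n\le q$. Let $c_*>0$ be a small constant.

*The index.* Move $\gamma$ by $c_*\delta_n$ on the sphere and leave everything else fixed. Then $V=0$ and $|W|\lesssim\delta_n$, so $\mathrm{KL}_n\lesssim1$. This gives the bound for $\gamma$.

*The latency and the cure fraction.* Consider the family

$$
\tilde\gamma=\gamma,\qquad\tilde q=\frac q{1+a},\qquad\tilde\beta=\beta+s\gamma,\qquad\tilde\psi(u)=\psi(u)+\log(1+a)-su .
$$

By regularity, it satisfies (A3) and (A5) when $a\ge0$ and $|s|$ are small. We have $W=0$ and $q\beta-\tilde q\tilde\beta=\tilde q(a\beta-s\gamma)$. Hence

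$$
V\lesssim q\big\{a\|\beta_\perp\|+|a\gamma^T\beta-s|+\|\beta\|(qa+|s|)\big\}.
$$

Each of the following choices gives $V\lesssim q\sigma_n$, and therefore $\mathrm{KL}_n\lesssim1$.

1. $a=0$ and $s=c_*\sigma_n$.
2. $a=c_*\rho_n$ and $s=a\gamma^T\beta$. Here $V\lesssim qaJ\le q\sigma_n$.
3. $a=c_*\rho_n$ and $s=0$, used only when $\|\beta\|>1/(2R)$. Here $J\gtrsim1$, so $a\lesssim\sigma_n$.

Choices 1 and 2 move $\beta$ by $c_*\sigma_n$ and by $c_*|\gamma^T\beta|\rho_n$. Since $\|\beta_\perp\|\rho_n\le\sigma_n$, one of these distances is of order $\sigma_n+\|\beta\|\rho_n$. Choice 2 moves $\Lambda(\tau)$ by at least $q-\tilde q\gtrsim q\rho_n$.

For the incidence, note that $\tilde p(x)/p(x)=(1+a)\exp(-s\gamma^Tx)$. Use choice 2 if $\|\beta\|\le1/(2R)$ and choice 3 otherwise. In either case the ratio is at least $(1+a)e^{-a/2}\ge1+a/4$. Thus $\tilde p-p\gtrsim\rho_n$ everywhere on the support of $Q$. This gives the bound for $\pi$ and the term $\rho_n$ in the bound for $p$.

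*The link.* Divide $[-1/2,1/2]$ into $N=8\lceil(nq)^{1/3}\rceil$ equal intervals. On each interval, either leave $\psi$ unchanged or add a triangular bump of height $c_*/N$. For small $c_*$, (A3) and (A5) are preserved, and (A.9) gives $\mathrm{KL}_n\lesssim c_*^2nq/N^2\lesssim c_*^2N$.

The density of $\gamma^TX$ is bounded below on $[-1/2,1/2]$. By the Varshamov–Gilbert bound [18, Lemma 2.9], there are at least $2^{N/8}$ such alternatives whose incidences are at $L_2(Q)$ distance $\gtrsim c_*/N$ from each other and from $p$. For small $c_*$, their divergences from $\theta$ are at most one tenth of the logarithm of their number. Then [18, Theorem 2.5] gives the lower bound of order $1/N\asymp(nq)^{-1/3}$.

Let $\Theta'$ consist of $\theta$ and all these alternatives. Moving $\gamma$ changes $J$ by at most $2c_*q\|\beta\|\le2c_*J$. Choice 1 changes $J$ and $\|\beta\|$ by $O(c_*\sigma_n)$. Choices 2 and 3 preserve $\beta_\perp$ and change $q$ and $\|\beta\|$ by factors of at most $1+c_*$. The bumps change none of these quantities. So $q$, $\sigma_n+J$ and $\sigma_n+\|\beta\|$ keep their order on $\Theta'$, and so do the five rates.

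*Part (b).* Take

$$
\tilde\gamma=-\gamma,\qquad\tilde\beta=\beta+L\gamma,\qquad\tilde\psi(u)=\psi(-u)+L(u-R),\qquad\tilde q=e^{LR}q .
$$

The new link is non-decreasing because $\psi'\le L$. The remaining conditions in (A3) follow from regularity and the bound on $q$. Condition (A5) is invariant under reflection and under addition of affine functions.

We have $W=0$ and $V\lesssim q$, so (A.9) gives $\mathrm{KL}_n\lesssim nq^3$. Finally, $\tilde p(x)=p(x)\exp\{-L(\gamma^Tx+R)\}\le p(x)$, and $Q(\gamma^TX\ge0)\ge\epsilon/2$. Hence $\tilde\pi-\pi\ge\epsilon^2(1-e^{-1})/2$. ∎

### Proof of Corollary 4.5

In (a), sufficiency follows from Theorem 4.3. If $nq_n^3\not\to\infty$, then along a subsequence $nq_n^3$ is bounded and $q_n\to0$. Apply Theorem 4.4(b) to a regular parameter with $q=q_n$. The two-point bound then excludes uniform consistency.

Part (b) follows from the last statement of Theorem 4.3, since $\sigma_n\le q_0^{-3/2}n^{-1/2}$ and $J_0\ge q_0\|\beta\|$. ∎

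### Proof of Theorem 5.1

The hazard density is now $\lambda=\varphi\xi/(1-\varphi\Psi)$. It is a smooth function of one monotone and two Lipschitz ridge functions. The proof of Proposition 4.1 therefore applies with $q$ replaced by $1$. With probability at least $1-\alpha$, the estimator, which we mark with a tilde, satisfies $D_\nu\le\delta:=K_1n^{-1/2}$. We may assume that $\delta$ is small, since otherwise the assertion is trivial.

For $t\in\{t_0,\tau\}$ we have $H(t|x)\asymp G(t)\ge\kappa$, and hence $\tilde G(t)\gtrsim1$. Repeat Step 1 of the proof of Proposition 4.2 with the $k=d+4$ ridge functions $x_1,\dots,x_d,p,\tilde p,\Psi,\tilde\Psi$. This gives

$$
\|\log F(t|\cdot)-\log\tilde F(t|\cdot)\|_*\lesssim\delta,\qquad t\in\{t_0,\tau\}. \tag{A.10}
$$

Subtracting the two relations gives $\|g(\beta^Tx)-\tilde g(\tilde\beta^Tx)\|_*\lesssim\delta$. The function $g$ is Lipschitz with constant $2/\epsilon^2$. Smooth as in Step 4, with $h$ so small that also $|g-g_h|\le\kappa/2$. By (B2), $|g_h'|\ge2\kappa$ somewhere on $[-1/2,1/2]$. Moreover,

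$$
g_h'(\beta^Tx)\,\beta-\tilde g_h'(\tilde\beta^Tx)\,\tilde\beta=O(\delta),\qquad\|x\|\le1/2 .
$$

Projecting orthogonally to $\tilde\beta$ shows that $\tilde\beta=\pm\beta+O(\delta)$.

Let $v$ be the unit vector in the direction of $\gamma-(\gamma^T\beta)\beta$. Then $v^T\beta=0$ and $v^T\tilde\beta=O(\delta)$, while $v^T\gamma\ge\kappa$ by (B1). Smooth the function in (A.10) at $t=\tau$. Its first and second derivatives are $O(\delta)$ on $\{\|x\|\le1/2\}$. Differentiation along $v$ removes the two latency terms up to $O(\delta)$. Hence, on that ball,

$$
\begin{aligned}
(v^T\gamma)\,\psi_h'(\gamma^Tx)-(v^T\tilde\gamma)\,\tilde\psi_h'(\tilde\gamma^Tx)&=O(\delta),\\
(v^T\gamma)\,\psi_h''(\gamma^Tx)\,\gamma-(v^T\tilde\gamma)\,\tilde\psi_h''(\tilde\gamma^Tx)\,\tilde\gamma&=O(\delta).
\end{aligned}
$$

By (A5), $\psi_h'$ oscillates by at least $2\kappa$ on $[-1/2,1/2]$, so $|\psi_h''|\ge2\kappa$ at some point of that interval. Projecting the second relation orthogonally to $\tilde\gamma$ gives $\tilde\gamma=\pm\gamma+O(\delta)$.

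Evaluate the first relation at a point where $\psi_h'\ge2\kappa$. Since $\tilde\psi_h'\ge0$, it forces $v^T\tilde\gamma>0$ for small $\delta$. This excludes the minus sign. ∎

## References

[1] Amico, M., Van Keilegom, I. and Legrand, C. (2019). The single-index/Cox mixture cure model. *Biometrics* **75** 452–462.

[2] Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* **80** 2153–2211.

[3] Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* **25** 3276–3310.

[4] Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Stat.* **46** 517–544.

[5] Escobar-Bach, M. and Van Keilegom, I. (2019). Nonparametric estimation of conditional cure models for heavy-tailed distributions and under insufficient follow-up. arXiv:1909.08436.

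[6] Farewell, V. T. (1986). Mixture models in survival analysis: Are they worth the risk? *Canad. J. Statist.* **14** 257–262.

[7] Finkelstein, D. M., Moore, D. F. and Schoenfeld, D. A. (1993). A proportional hazards model for truncated AIDS data. *Biometrics* **49** 731–740.

[8] Hanin, L. and Huang, L.-S. (2014). Identifiability of cure models revisited. *J. Multivariate Anal.* **130** 261–274.

[9] Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* **84** 986–995.

[10] Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

[11] Lee, C. Y., Wong, K. Y. and Bandyopadhyay, D. (2024). Partly linear single-index cure models with a nonparametric incidence link function. *Stat. Methods Med. Res.* **33**.

[12] Li, C.-S., Taylor, J. M. G. and Sy, J. P. (2001). Identifiability of cure models. *Statist. Probab. Lett.* **54** 389–395.

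[13] Lu, W. (2008). Maximum likelihood estimation in the proportional hazards cure model. *Ann. Inst. Statist. Math.* **60** 545–574.

[14] Mudunkotuwa, G., Ghosh, D., Triplett, B. and Selukar, S. (2026). A tutorial for evaluating cure model appropriateness. arXiv:2605.04999.

[15] Musta, E., Patilea, V. and Van Keilegom, I. (2022). A presmoothing approach for estimation in the semiparametric Cox mixture cure model. *Bernoulli* **28** 2689–2715.

[16] Musta, E. and Yuen, T. P. (2024). Single-index mixture cure model under monotonicity constraints. *Electron. J. Stat.* **18** 3376–3436.

[17] Patilea, V. and Van Keilegom, I. (2020). A general approach for cure models in survival analysis. *Ann. Statist.* **48** 2323–2346.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[19] van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23** 1779–1801.

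[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[21] Xia, Y., Tong, H. and Li, W. K. (1999). On extended partially linear single-index models. *Biometrika* **86** 831–842.

[22] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
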